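# Exact Confidence Intervals for Unnormalized Models in Polynomial Time without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Unnormalized exponential families are usually fitted by Markov chain Monte Carlo (MCMC). General-purpose confidence intervals for them either rely on convergence of the chain or require a search over the parameter space. We give polynomial-time procedures whose coverage holds at every sample size, whether or not the chain mixes. From a single observation, our interval is within a constant factor of a likelihood-ratio interval with threshold $\tilde O(d)$ when the chain mixes. We prove that the resulting $\sqrt d$ inflation is unavoidable for simulation-based procedures with subexponentially many sampler calls, even if the sampler is perfect. With many independent observations the inflation disappears, and an exact interval comes arbitrarily close to the efficient Wald length. For data streams, one MCMC step per observation yields a confidence ellipsoid that is valid at all times.

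## 1 Introduction

Boltzmann machines, Markov random fields and exponential random graph models specify a distribution only up to its normalizing constant, which can be NP-hard to approximate (Sly and Sun, 2014). The standard remedy replaces model expectations by MCMC averages, as in Monte Carlo maximum likelihood (Geyer and Thompson, 1992) and contrastive divergence (Hinton, 2002).

However, error bars computed from these averages are justified only when the chain has mixed and the estimator is nearly Gaussian. The first condition is computationally hard to check (Bhatnagar et al., 2011). The second is doubtful when the data consist of one network or one image. This motivates *exact* methods, by which we mean methods with coverage at least $1-\delta$ at every sample size.

Besag and Clifford (1989) showed how to test a single parameter value exactly with a chain that need not mix. An interval for one coordinate of a $d$-dimensional parameter is harder to obtain. To exclude a value of that coordinate, the test must reject every value of the other $d-1$ coordinates. The Monte Carlo $p$-value is a random nonconcave function of them, and a grid for maximizing it has size exponential in $d$. This leaves the following question.

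*Can exact intervals be computed in polynomial time from a sampler that is not known to mix, and how short can they be?*

**Table 1.** Intervals for one linear function of a $d$-dimensional parameter.

| Method | Exact | Coverage requires | Computation | Length |
|---|---|---|---|---|
| Geyer and Thompson (1992) | No | Mixing, large samples | Convex | Wald, in the limit |
| Wasserman et al. (2020) | Yes | Normalizing constant | Convex | About $\sqrt d\times$ Wald in regular models |
| Inverting Besag and Clifford (1989) | Yes | Reversible kernel | Global search | Depends on the statistic |
| **Theorem 3** (one observation) | **Yes** | Invariant kernel | **Polynomial** | $O(1)\times$ likelihood interval at threshold $\tilde O(d)$, under mixing |
| **Theorem 7** ($n\to\infty$) | **Yes** | Reversible kernel | **Closed form** | Arbitrarily close to Wald, under mixing |
| **Theorem 8** (lower bound, one observation) | Yes | Perfect sampler allowed | Up to $e^{cd}$ calls | $\Omega(\sqrt d)\times$ Wald |

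We answer the first part of the question in the affirmative. We answer the second part up to a logarithmic factor in the worst case for one observation, and to first order for many observations. In all our procedures, a poor sampler can lengthen the interval but cannot reduce its coverage below $1-\delta$. The contributions are as follows.

- **Exact intervals from one observation.** A run of perturbed stochastic gradient descent produces a halfspace that contains the true parameter with high probability, for every invariant kernel. Logarithmically many runs give an interval comparable to a likelihood-ratio interval (Theorem 3). To our knowledge, this is the first polynomial-time exact procedure with such a length guarantee for general unnormalized exponential families.
- **A nearly matching lower bound.** Exact simulation-based procedures must lose a factor $\sqrt d$ unless they make exponentially many calls (Theorem 8 and Corollary 9).
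- **Exactness together with efficiency.** For independent observations, a closed-form interval is exact at every $n$ and asymptotically within any prescribed factor greater than one of the Wald length (Theorem 7).
- **Anytime-valid ellipsoids.** For adaptively collected data, one sampler call per round gives a confidence sequence. Its size is controlled in the true Fisher norm, with no exponential constants (Theorem 5).

## 2 Related Works

**Exact Monte Carlo inference.** Dufour (2006) handles nuisance parameters by maximizing a Monte Carlo $p$-value. Harrison (2012) uses importance weights to obtain valid $p$-values for many parameters from one simulation. Dombowsky et al. (2026) turn the Besag–Clifford construction into e-values. These methods do not come with a polynomial-time way to eliminate many nuisance parameters. Barber and Janson (2022) eliminate them by approximate conditioning, with approximate validity. The exchange algorithm for Bayesian inference needs perfect samples (Murray et al., 2006).

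**Likelihood-based sets.** Universal inference (Wasserman et al., 2020) and the confidence sequences of Lee et al. (2024) are exact, but they evaluate the likelihood. Coding methods (Besag, 1974) and composite likelihoods (Nguyen, 2020) avoid the normalizing constant when suitable conditionals are tractable, at the price of discarding information. Jiang et al. (2018) and Glaser et al. (2024) bound the error of contrastive divergence in terms of a spectral gap. Their bounds give confidence sets only if that gap is known.

**Techniques.** Lemma 1 is the heat-exchange identity of Jarzynski and Wójcik (2004), which Salazar (2017) studied for Boltzmann machines. Grosse et al. (2015) use related identities to bound normalizing constants. We convert regret bounds into confidence sets, following Abbasi-Yadkori et al. (2012), and our averaged halfspaces are stochastic versions of the accuracy certificates of Nemirovski et al. (2010). For multinomial logit models, Kim et al. (2026) build confidence ellipsoids from outer products of gradients and show that these dominate the true Fisher information. Section 4.2 extends that technique to gradients produced by an unconverged chain.

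## 3 Unnormalized Models with Invariant Samplers

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and write $\|u\|_H^2=u^\top Hu$. Fix a unit vector $v$. The width of a set $C$ is $\operatorname{wid}_v(C)=\sup_{\theta,\theta'\in C}\langle v,\theta-\theta'\rangle$, and the empty set has width zero.

**Definition 1 (Model and sampler).** The model is
$$p_\theta(dx)=\exp\big(\langle\theta,\phi(x)\rangle-A(\theta)\big)\,\nu(dx),$$
where $A$ cannot be evaluated. The true parameter $\theta^\star$ lies in a known compact convex set $\Theta\subseteq R\mathbb B$. For some $r\in(0,R]$, the function $A$ is finite on a neighborhood of $\Theta_r=\Theta+r\mathbb B$. A *sampler* is a jointly measurable family of Markov kernels with $p_\theta K_\theta=p_\theta$ for $\theta\in\Theta_r$. A *call* draws from $K_\theta(x,\cdot)$ with fresh randomness.

One call may consist of many MCMC steps. We do not assume irreducibility or continuity in $\theta$, so even the identity kernel is allowed. An observation may be an entire graph or spin configuration.

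For $X'\sim K_\theta(X,\cdot)$, the vector $g=\phi(X')-\phi(X)$ is the contrastive divergence estimate of the gradient of the negative log-likelihood. Its bias is unknown, but it satisfies an exact identity.

**Lemma 1 (Exchange Identity).** *Fix $\theta\in\Theta_r$. If $X\sim p_{\theta^\star}$ and $X'\sim K_\theta(X,\cdot)$, then $\mathbb E\exp\langle g,\theta^\star-\theta\rangle=1$.*

The exponent is linear in $\theta^\star$. By Markov's inequality, one call therefore excludes a whole halfspace of parameters. All proofs are in Appendix A.

## 4 Online to Confidence Set Conversion

### 4.1 A Single Observation

With one observation, useful query points must depend on $X$, and Lemma 1 no longer applies. A small random perturbation limits the effect of this dependence, as in the method of mixtures.

**Lemma 2 (Exchange Inequality for Adaptive Queries).** *There is a function $M$ with $\mathbb EM(X)\le(1+R/r)^d$ and the following property. Let $\theta\in\Theta$ depend arbitrarily on $X$ and on earlier calls. Draw $e$ uniformly from $r\mathbb B$, and then draw $X'\sim K_{\theta+e}(X,\cdot)$. Then*
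$$\mathbb E\big[\exp\langle g,\theta^\star-\theta-e\rangle\,\big|\,X\big]\le M(X).$$

To bound $\langle v,\theta^\star\rangle$, we need a halfspace whose normal is close to $v$. We obtain it by adding a linear tilt to gradient descent and averaging the halfspaces along the run.

**Algorithm 1 (Tilted gradient halfspaces).** The inputs are a threshold $\beta$ and integers $J,T$. Set $C=\Theta$. For each $u\in\{v,-v\}$ and $j=1,\dots,J$:

1. Set $w_j=4R\,2^{-j}$ and $\lambda=\beta/(2w_j)$. Choose any $\theta_1\in\Theta$.
2. For $t=1,\dots,T$, draw $e_t$ uniformly from $r\mathbb B$ and $X_t'\sim K_{\theta_t+e_t}(X,\cdot)$. Set $g_t=\phi(X_t')-\phi(X)$, $h_t=g_t-\lambda u$ and
$$\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\frac{\sqrt2R\,h_t}{(\sum_{s\le t}\|h_s\|^2)^{1/2}}\Big).$$
Here $\Pi_\Theta$ is the Euclidean projection and $0/0=0$.
3. Intersect $C$ with $\big\{\theta:\frac1T\sum_{t=1}^T\langle g_t,\theta-\theta_t-e_t\rangle\le\beta\big\}$.

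Return $C$ and the interval $\{\langle v,\theta\rangle:\theta\in C\}$.

The algorithm makes $N=2JT$ calls, and the endpoints of the interval solve two convex programs. We compare $C$ with the likelihood-ratio set, which the algorithm cannot evaluate:
$$\mathcal L_\beta=\Big\{\theta\in\Theta:\ell(\theta)\le\min_\Theta\ell+\beta\Big\},\qquad \ell(\theta)=A(\theta)-\langle\theta,\phi(X)\rangle .$$
Let $\omega=w_J$ be the resolution, and define
$$G_X^2=\sup_{\theta\in\Theta_r}\mathbb E_{X'\sim p_\theta}\|\phi(X')-\phi(X)\|^2,\qquad \tau_X=\sup_{\theta\in\Theta_r}\operatorname{TV}\big(K_\theta(X,\cdot),p_\theta\big).$$

**Theorem 3 (Exact Interval from One Observation).** *Let $\beta\ge d\log(1+R/r)+\log(2J/\delta)$.*

*(i) For every model and every sampler, $\mathbb P(\theta^\star\in C)\ge1-\delta$.*

*(ii) Suppose that $\operatorname{Cov}_\theta(\phi)\preceq\Lambda I$ on $\Theta_r$ and that $\beta\ge\Lambda r^2+2$. For every value of $X$ such that $T\ge8R^2(G_X+\beta/(2\omega))^2$,*
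$$\mathbb E[\operatorname{wid}_v(C)\mid X]\le11\operatorname{wid}_v(\mathcal L_\beta)+8\omega+2RN\tau_X .$$

If the range of $\phi$ has diameter $G$, we may take $\Lambda=G^2$ and $r=\min\{R,\sqrt d/G\}$. This gives
$$\beta=O\big(d\log(2+RG)+\log(J/\delta)\big),$$
and $N$ is polynomial in $d,R,G,1/\omega$ and $\log(1/\delta)$. The threshold has the same form as the one that Lee et al. (2024) use when the likelihood is available. Simultaneous intervals in $m$ directions increase it by $\log m$.

Part (ii) also covers a chain that is trapped. Suppose the chain started at $X$ only equilibrates within a set $E$, such as one phase of a spin system. The proof is conditional on $X$, so it applies with $\nu$ restricted to $E$ in the definitions of $\ell,\Lambda,G_X$ and $\tau_X$. The interval then competes with the conditional likelihood given $E$, and the algorithm does not need to know $E$.

### 4.2 Adaptively Collected Data

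Suppose that in round $t$ a model $(\nu_t,\phi_t)$ and a sampler $K_{t,\theta}$ are chosen as functions of the past, for example through a context or an action. We then observe $X_t\sim p_{t,\theta^\star}$. Assume $\|\phi_t(x)-\phi_t(x')\|\le G$, and set
$$B=2RG,\qquad\eta=B+2,\qquad\Gamma_t=1+d\log(1+t/d)+18\log(1/\delta).$$
We run the Online Newton Step of Hazan et al. (2007).

**Algorithm 2 (Online Newton confidence ellipsoid).** Start from $\theta_1\in\Theta$ and $H_0=G^2I$. In round $t$:

1. Draw $X_t'\sim K_{t,\theta_t}(X_t,\cdot)$. Set $g_t=\phi_t(X_t')-\phi_t(X_t)$ and $H_t=H_{t-1}+g_tg_t^\top$.
2. Let $\theta_{t+1}$ be the projection of $\theta_t-\eta H_t^{-1}g_t$ onto $\Theta$ in the norm $\|\cdot\|_{H_t}$.
3. Return $C_t=\{\theta\in\Theta:\|\theta-\theta_{t+1}\|_{H_t}^2\le\eta^2\Gamma_t\}$.

Each round uses one call, one projection and $O(d^2)$ further operations.

We say that $K_\theta$ has *gap* $\gamma$ if, for every bounded $h$,
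$$\gamma\operatorname{Var}_\theta(h)\le\tfrac12\mathbb E\big(h(Y)-h(Y')\big)^2,\qquad Y\sim p_\theta,\quad Y'\sim K_\theta(Y,\cdot).$$
For reversible kernels the best such $\gamma$ is the spectral gap. This condition concerns $p_\theta$, whereas our chain starts from $p_{\theta^\star}$. A direct change of measure would cost a factor exponential in $B$. The next lemma replaces that factor by an additive term, which the regret bound controls.

**Lemma 4 (Gradient Outer Products Bound the Fisher Information).** *In the setting of Lemma 1, suppose that the range of $\phi$ has diameter at most $G$ and that $K_\theta$ has gap $\gamma$. Then*
$$\gamma\operatorname{Cov}_{\theta^\star}(\phi)\preceq\mathbb E[gg^\top]+G^2\,\mathbb E\langle g,\theta-\theta^\star\rangle\,I .$$

**Theorem 5 (Anytime-Valid Confidence Ellipsoid).**

*(i) For all samplers, $\mathbb P(\theta^\star\in C_t\text{ for all }t)\ge1-\delta$.*

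*(ii) Suppose that every $K_{t,\theta}$ with $\theta\in\Theta$ has gap $\gamma>0$. Let $F_t=\sum_{s\le t}\operatorname{Cov}_{p_{s,\theta^\star}}(\phi_s)$. With probability at least $1-2\delta$, for all $t$ and all $\theta\in C_t$,*
$$\|\theta-\theta^\star\|_{F_t}^2\le\frac{6\eta^3}{\gamma}\Big(\Gamma_t+\log\frac d\delta\Big).$$

The algorithm does not use $\gamma$. The matrix $H_t$ records how far the chain actually moves in each direction, and the ellipsoid shrinks accordingly.

## 5 Efficient Intervals for Independent Observations

The preceding sets are wider than a Wald interval by a factor of at least order $\sqrt d$. We now remove this factor. Let $X_1,\dots,X_n$ be independent draws from $p_{\theta^\star}$. Let $\theta_0\in\Theta$ be a pilot estimate independent of them, and assume that the kernels are reversible.

**Algorithm 3 (Certified one-step interval).** The inputs are an integer $k\ge1$ and $\varepsilon>0$.

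1. For each $i$, draw $Y_i\sim K_{\theta_0}(X_i,\cdot)$, and then draw $k$ independent states from $K_{\theta_0}(Y_i,\cdot)$. Put these states and $X_i$ in uniformly random order. Let $\phi_{i0},\dots,\phi_{ik}$ be their statistics, with mean $\bar\phi_i$.
2. Compute
$$g=\sum_i\big(\bar\phi_i-\phi(X_i)\big),\qquad H=\frac1{k+1}\sum_{i,j}(\phi_{ij}-\bar\phi_i)(\phi_{ij}-\bar\phi_i)^\top .$$
If $H$ is singular, return $\mathbb R$.
3. Compute
$$\sigma=\|v\|_{H^{-1}},\qquad\rho=\max_{i,j,l}\|\phi_{ij}-\phi_{il}\|_{H^{-1}},\qquad a=\|g\|_{H^{-1}}+\sqrt{d/\varepsilon}.$$
If $\varepsilon+2\rho\ge\delta$ or $\rho a>1/2$, return $\mathbb R$.
4. Let $z$ be the standard normal quantile of order $1-(\delta-\varepsilon-2\rho)/2$. Return
$$\langle v,\theta_0-H^{-1}g\rangle\ \pm\ \sigma\big(ze^{\rho a}+4\rho a^2\big).$$

Step 1 is the parallel construction of Besag and Clifford (1989), run at the pilot in place of the hypothesized parameter. The resulting states are no longer exchangeable, but their departure from exchangeability has a known form.

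**Lemma 6 (Reduction to a Multinomial Logit Model).** *Let $J_i$ be the position of $X_i$ in step 1. Given $\theta_0$ and all the reordered states, the $J_i$ are independent, and*
$$\mathbb P(J_i=j)\propto\exp\langle\theta^\star-\theta_0,\phi_{ij}\rangle .$$

This is the likelihood of ranking-based noise-contrastive estimation (Ma and Collins, 2018), and the weights are those of Harrison (2012). After conditioning, the design is observed. We can therefore bound the error of the normal approximation from the data, which is the purpose of $\rho$ and $a$.

**Theorem 7 (Exact and Efficient Interval).**

*(i) For every $n$, every model, every reversible sampler and every independent pilot, Algorithm 3 covers $\langle v,\theta^\star\rangle$ with probability at least $1-\delta$.*

*(ii) Fix $k$ and a model with bounded $\phi$ and $\mathcal I=\operatorname{Cov}_{\theta^\star}(\phi)\succ0$. Suppose that $\operatorname{Cov}_\theta(K_\theta\phi)\preceq\alpha^2\operatorname{Cov}_\theta(\phi)$ on $\Theta$ for some $\alpha\in[0,1)$. If $\|\theta_0-\theta^\star\|=o_P(n^{-1/4})$ and $\varepsilon=n^{-1/4}$, then the half-length is at most*
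$$\big(z_{1-\delta/2}+o_P(1)\big)\sqrt{\frac{1+1/k}{1-\alpha^2}\cdot\frac{v^\top\mathcal I^{-1}v}{n}} .$$

The Wald interval around the exact maximum likelihood estimator has half-length $z_{1-\delta/2}\sqrt{v^\top\mathcal I^{-1}v/n}$. If the sampler has a uniform absolute spectral gap, then $m$ steps per call make $\alpha$ exponentially small in $m$. Algorithm 2 then supplies a suitable pilot from $n^{3/4}$ additional observations, by Theorem 5(ii). Thus a constant number of MCMC steps per observation brings the ratio of the two lengths arbitrarily close to one.

The condition on $\alpha$ involves only linear functions of $\phi$. It can hold for chains that do not mix globally.

## 6 Lower Bound

The threshold in Theorem 3 is of order $d$ up to logarithms, whereas classical profile-likelihood intervals use a constant threshold. We show that this loss is necessary.

Call a procedure *simulation-based* if it accesses the model only through sampler calls, and sees observations and returned states only through $\phi$. It may be adaptive, randomized and computationally unbounded. Our three algorithms are simulation-based. So are Monte Carlo maximum likelihood and the inversion of Monte Carlo tests based on $\phi$.

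Let $\mathfrak F$ be the class of models on $\mathbb R^d$ with $\phi(x)=x$ and $A$ finite everywhere. Each is equipped with the perfect sampler $K_\theta(x,\cdot)=p_\theta$ for all $\theta\in\mathbb R^d$. The class contains the Gaussian model $p_\theta=N(\theta,I)$. In this section $v$ is the first coordinate vector.

**Theorem 8 (Lower Bound for Simulation-Based Intervals).** *Let $\Theta\supseteq2\sqrt d\,\mathbb B$, and suppose that*
$$s:=\frac{\sqrt d}{40(n+1)}\quad\text{satisfies}\quad s^2\ge2\log(400n).$$
*Consider a simulation-based procedure that receives $n$ independent observations and makes at most $e^{s^2}$ calls. Suppose its interval covers $\langle v,\theta^\star\rangle$ with probability at least $0.9$ for every model in $\mathfrak F$ and every $\theta^\star\in\Theta$. Then, in the Gaussian model, there is a $\theta^\star\in\Theta$ at which the interval has length at least $s$ with probability at least $3/4$.*

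The proof modifies the Gaussian base measure in a way that is visible only at parameters close to the truth. The data do not locate the truth accurately enough for the procedure to query such a parameter.

**Corollary 9 (Optimal Length for One Observation).** *Let $n=1$, $\delta=0.1$, $d\ge8\cdot10^4$ and $\Theta=R\mathbb B$ with $R\ge2\sqrt d$. In the Gaussian model, Algorithm 1 with $\operatorname{poly}(d,R)$ calls has expected length $O\big(\sqrt{d\log(R/\sqrt d)}\big)$ at every $\theta^\star\in\Theta$. Every simulation-based procedure that is exact on $\mathfrak F$ and makes at most $e^{d/6400}$ calls has expected length at least $\sqrt d/110$ at some $\theta^\star\in\Theta$.*

A statistician who knows that the model is Gaussian obtains length $3.3$. The lower bound allows the procedure to trust a perfect sampler, while Algorithm 1 assumes only invariance. On this instance, protection against failure to mix therefore costs at most a factor of order $\sqrt{\log(R/\sqrt d)}$.

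**Limitations.** Our results assume a correctly specified exponential family and exactly invariant kernels. The lower bound does not apply to methods that exploit the algebraic form of a particular model. We do not close the logarithmic gap in Corollary 9. Theorem 8 shows that the sample size needed for the Wald length grows polynomially with $d$, but we do not determine the exponent.

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

Let $q=dp_{\theta^\star}/dp_\theta$, which is proportional to $\exp\langle\theta^\star-\theta,\phi\rangle$. Then $\exp\langle g,\theta^\star-\theta\rangle=q(X')/q(X)$. By invariance, its expectation is
$$\iint p_\theta(dx)K_\theta(x,dx')\,q(x')=\int q\,dp_\theta=1.\qquad\square$$

### A.2 Proof of Lemma 2

Define
$$M(x)=\frac1{\operatorname{vol}(r\mathbb B)}\int_{\Theta_r}\int K_\vartheta(x,dx')\exp\langle\phi(x')-\phi(x),\theta^\star-\vartheta\rangle\,d\vartheta .$$
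Given $X$ and the past, $\theta+e$ has a density supported in $\Theta_r$ and bounded by $1/\operatorname{vol}(r\mathbb B)$. This proves the conditional inequality. By Tonelli's theorem and Lemma 1,
$$\mathbb EM(X)=\frac{\operatorname{vol}(\Theta_r)}{\operatorname{vol}(r\mathbb B)}\le(1+R/r)^d.\qquad\square$$

### A.3 Proof of Theorem 3

**Coverage.** For each run, Jensen's inequality and Lemma 2 give
$$\mathbb E\exp\Big(\frac1T\sum_t\langle g_t,\theta^\star-\theta_t-e_t\rangle\Big)\le(1+R/r)^d .$$
By Markov's inequality, the halfspace of that run excludes $\theta^\star$ with probability at most $\delta/(2J)$. A union bound over the $2J$ runs proves (i).

**Length.** All expectations below are conditional on $X$. We can couple the algorithm with a copy that uses perfect samples, so that the two differ with probability at most $N\tau_X$. Widths are at most $2R$. It therefore suffices to treat $\tau_X=0$, in which case
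$$\mathbb E[g_t\mid\text{past},e_t]=\nabla\ell(\theta_t+e_t).$$

Let $\hat\theta$ minimize $\ell$ on $\Theta$. Fix $u\in\{v,-v\}$, and put $w=\max_{\theta\in\mathcal L_\beta}\langle u,\theta-\hat\theta\rangle\in[0,2R]$. Consider the run with the smallest $w_j\ge w$. It satisfies $w_j\le2w+\omega$ and $\lambda w\le\beta/2$. Define
$$\bar\theta=\frac1T\sum_t\theta_t,\qquad\xi=\frac1T\sum_t\langle g_t,e_t\rangle,\qquad\mathcal R=\frac{2\sqrt2R}T\Big(\sum_t\|h_t\|^2\Big)^{1/2}.$$

By Lemma 10,
$$\frac1T\sum_t\langle g_t-\lambda u,\theta_t-\theta\rangle\le\mathcal R\qquad\text{for all }\theta\in\Theta.\tag{1}$$
Let $b=\max\{0,\langle u,\bar\theta-\hat\theta\rangle\}$. Adding (1) to the inequality that defines the halfspace shows that every $\theta\in C$ satisfies
$$\langle u,\theta-\hat\theta\rangle\le b+\frac{\beta+|\xi|+\mathcal R}\lambda .\tag{2}$$

We bound the expectation of each random term. Since $\lambda\le\beta/(2\omega)$, the condition on $T$ gives
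$$\mathbb E\mathcal R\le2\sqrt2R(G_X+\lambda)/\sqrt T\le1.$$
Because $e_t$ is centered, the conditional mean of $\langle g_t,e_t\rangle$ given the past is
$$\mathbb E_e\langle\nabla\ell(\theta_t+e)-\nabla\ell(\theta_t),e\rangle\in[0,\Lambda r^2].$$
The martingale part of $\xi$ has $L^2$ norm at most $rG_X/\sqrt T\le1$. Hence
$$\mathbb E\big(\beta+|\xi|+\mathcal R\big)\le\beta+\Lambda r^2+2\le2\beta.\tag{3}$$

It remains to bound $b$. Let $D=\ell(\bar\theta)-\ell(\hat\theta)\ge0$. If $D\le\beta$, then $b\le w$. Otherwise, convexity puts $\hat\theta+(\beta/D)(\bar\theta-\hat\theta)$ in $\mathcal L_\beta$, so $b\le wD/\beta$. In both cases,
$$b\le w(1+D/\beta).\tag{4}$$
Convexity and smoothness give
$$\mathbb E_e\langle\nabla\ell(\theta_t+e),\theta_t-\hat\theta\rangle\ge\mathbb E_e\big[\ell(\theta_t+e)-\ell(\hat\theta+e)\big]\ge\ell(\theta_t)-\ell(\hat\theta)-\frac{\Lambda r^2}2 .$$
Take expectations in (1) at $\theta=\hat\theta$, and apply Jensen's inequality and (4):
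$$\mathbb ED\le\lambda\,\mathbb Eb+1+\frac{\Lambda r^2}2\le\frac{\beta+\mathbb ED}2+\frac\beta2 .$$
Thus $\mathbb ED\le2\beta$ and $\mathbb Eb\le3w$.

By (3), the right side of (2), which is nonnegative, has expectation at most $3w+4w_j\le11w+4\omega$. The values of $w$ for $u=v$ and $u=-v$ sum to $\operatorname{wid}_v(\mathcal L_\beta)$. Adding the two bounds proves (ii). $\square$

### A.4 Proof of Lemma 4

Let $q=dp_{\theta^\star}/dp_\theta$, and fix a unit vector $u$. Put $f=\langle u,\phi\rangle-c$, where $c$ is chosen so that $h=\sqrt q\,f$ has mean zero under $p_\theta$. Since $c$ is a weighted average of $\langle u,\phi\rangle$, we have $|f|\le G$. Moreover,
$$\operatorname{Var}_\theta(h)=\mathbb E_{\theta^\star}f^2\ge\operatorname{Var}_{\theta^\star}\langle u,\phi\rangle .$$

For the stationary pair $(Y,Y')$, write
$$h(Y)-h(Y')=\sqrt{q(Y)}\,\big(f(Y)-f(Y')\big)+f(Y')\big(\sqrt{q(Y)}-\sqrt{q(Y')}\big).$$
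The law of $(X,X')$ has density $q(Y)$ with respect to the law of $(Y,Y')$. Let $W=\langle g,\theta-\theta^\star\rangle$, so that $e^{-W}=q(X')/q(X)$. The gap condition and $(x+y)^2/2\le x^2+y^2$ give
$$\gamma\operatorname{Var}_{\theta^\star}\langle u,\phi\rangle\le\mathbb E\langle u,g\rangle^2+G^2\,\mathbb E\big(1-e^{-W/2}\big)^2 .$$
By Lemma 1, the last expectation equals $2-2\mathbb Ee^{-W/2}$, which is at most $\mathbb EW$. $\square$

### A.5 Proof of Theorem 5

Let $\mathbb E_t$ condition on the past and on the model and sampler of round $t$. Define
$$W_t=\langle g_t,\theta_t-\theta^\star\rangle,\qquad D_t=\mathbb E_tW_t,\qquad Z_t=W_t-\frac{W_t^2}{2\eta}.$$
Then $|W_t|\le B$, and $\mathbb E_te^{-W_t}=1$ by Lemma 1.

**Coverage.** For every real $x$, we have $e^{-x}-1+x\ge x^2/(2+|x|)$. For $x\le0$ this follows from Taylor's theorem. For $x\ge0$ it is equivalent to $(2+x)e^{-x}+x-2\ge0$, whose left side vanishes at zero and is nondecreasing. Consequently,
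$$\mathbb E_tW_t^2\le\eta D_t,\qquad\mathbb E_tZ_t\ge D_t/2,\qquad\mathbb E_tZ_t^2\le\tfrac94\eta D_t .$$
In particular, $D_t\ge0$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E_t\exp\Big(-\frac{Z_t}{9\eta}\Big)\le\exp\Big(-\frac{D_t}{36\eta}\Big).$$
By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{s\le t}Z_s\ge\frac14\sum_{s\le t}D_s-9\eta\log\frac1\delta\qquad\text{for all }t.\tag{5}$$

The projection does not increase the $H_t$-distance to $\theta^\star$. Therefore
$$\|\theta_{t+1}-\theta^\star\|_{H_t}^2\le\|\theta_t-\theta^\star\|_{H_{t-1}}^2-2\eta Z_t+\eta^2\|g_t\|_{H_t^{-1}}^2 .$$
Sum this inequality, and use (5), Lemma 11 and $\|\theta_1-\theta^\star\|_{H_0}^2\le\eta^2$. This gives
$$\|\theta_{t+1}-\theta^\star\|_{H_t}^2+\frac\eta2\sum_{s\le t}D_s\le\eta^2\Gamma_t\qquad\text{for all }t,\tag{6}$$
which proves (i).

**Size.** Apply Lemma 12 to $g_tg_t^\top/G^2$. With probability at least $1-\delta$, for all $t$,
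$$\sum_{s\le t}\mathbb E_s[g_sg_s^\top]\preceq2H_t+2G^2\log(d/\delta)\,I .$$
Suppose that this event and (6) both hold. For $\theta\in C_t$, let $u=\theta-\theta^\star$. Then $\|u\|_{H_t}^2\le4\eta^2\Gamma_t$ and $G\|u\|\le B$. Also, $\sum_{s\le t}D_s\le2\eta\Gamma_t$. Summing Lemma 4 over the rounds yields
$$\gamma\|u\|_{F_t}^2\le8\eta^2\Gamma_t+2B^2\log(d/\delta)+2\eta B^2\Gamma_t .$$
Since $\eta\ge\max\{2,B\}$, this proves (ii). $\square$

### A.6 Proof of Lemma 6

Condition on $\theta_0$, fix $i$, and let $q=dp_{\theta^\star}/dp_{\theta_0}$. By reversibility, the joint law of $Y_i$, the observation $x_0$ and the new states $x_1,\dots,x_k$ is
$$q(x_0)\,p_{\theta_0}(dy)\prod_{j=0}^kK_{\theta_0}(y,dx_j).$$
Apart from the factor $q(x_0)$, this measure is symmetric in $x_0,\dots,x_k$. After reordering, the conditional probability that the observation is in position $j$ is therefore proportional to the value of $q$ at that position. The constructions for different $i$ are independent. $\square$

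### A.7 Proof of Theorem 7

**Coverage.** Condition as in Lemma 6. Then $H,\sigma,\rho$ and $z$ are fixed. We may assume that $H\succ0$ and $\varepsilon+2\rho<\delta$, since otherwise the output is $\mathbb R$.

Let $\Delta=\theta^\star-\theta_0$, and consider the conditional negative log-likelihood
$$L(x)=\sum_i\Big(\log\sum_je^{\langle x,\phi_{ij}\rangle}-\langle x,\phi_{iJ_i}\rangle\Big).$$
It satisfies $\nabla L(0)=g$ and $\nabla^2L(0)=H$. Define
$$S=\nabla L(\Delta),\qquad H_\star=\nabla^2L(\Delta),\qquad\bar H=\int_0^1\nabla^2L(t\Delta)\,dt,\qquad m=\max_{i,j,l}\langle\Delta,\phi_{ij}-\phi_{il}\rangle .$$
Of these four quantities, only $S$ depends on the $J_i$. By Lemma 6, $S$ is a sum of independent centered vectors with total covariance $H_\star$. Each summand has $H^{-1}$-norm at most $\rho$. We also have $S-g=\bar H\Delta$ and $m\le\rho\|\Delta\|_H$.

We first compare the Hessians, as in Bach (2010) and Faury et al. (2020). The logit probabilities at $t\Delta$ and $t'\Delta$ differ by factors of at most $e^{|t-t'|m}$. A variance is a minimum of weighted squared deviations, so the Hessians obey the same comparison. Integrating, and using $(1-e^{-m})/m\ge1/(1+m)$, gives
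$$\bar H\succeq\frac H{1+m},\qquad\bar H\succeq\frac{H_\star}{1+m},\qquad e^{-m}H\preceq H_\star\preceq e^mH.\tag{7}$$
If $m\le1$, it also gives $(1-m)H\preceq\bar H\preceq(1+m)H$.

Since $\mathbb E\|S\|_{H_\star^{-1}}^2=d$, the event $\mathcal E=\{\|S\|_{H_\star^{-1}}^2\le d/\varepsilon\}$ has probability at least $1-\varepsilon$. On $\mathcal E$, (7) implies
$$\|\Delta\|_H\le\sqrt{1+m}\,\|S-g\|_{\bar H^{-1}}\le(1+m)a .$$
If the output is a finite interval, then $\rho a\le1/2$. The inequality $m\le\rho a(1+m)$ then gives $m\le2\rho a\le1$ and $\|\Delta\|_H\le2a$.

The error of the center of the interval is
$$\langle v,\Delta+H^{-1}g\rangle=v^\top H^{-1}S+v^\top H^{-1}(H-\bar H)\Delta .$$
On $\mathcal E$, when the interval is finite, the second term is at most $\sigma m\|\Delta\|_H\le4\sigma\rho a^2$ in absolute value. Let $\sigma_\star^2$ be the variance of the first term. By (7), $e^{-m/2}\sigma\le\sigma_\star\le e^{m/2}\sigma$. A failure of coverage on $\mathcal E$ therefore requires both $m\le1$ and $|v^\top H^{-1}S|>z\sigma_\star$.

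The summands of $v^\top H^{-1}S$ are bounded by $\sigma\rho$. When $m\le1$, Lemma 13 gives
$$\mathbb P\big(|v^\top H^{-1}S|>z\sigma_\star\big)\le(\delta-\varepsilon-2\rho)+1.12\sqrt e\,\rho\le\delta-\varepsilon .$$
Adding $\mathbb P(\mathcal E^c)\le\varepsilon$ proves (i).

**Length.** Now condition only on $\theta_0$. The $n$ groups of states are independent and identically distributed. Since $\phi$ is bounded, the law of each group is within $O(\|\Delta\|)$ in total variation of its law when $X_i\sim p_{\theta_0}$.

Under the latter law, the $k+1$ states are conditionally independent draws from $K_{\theta_0}(Y_i,\cdot)$, with $Y_i\sim p_{\theta_0}$. Each summand of $g$ then has mean zero, and each group contributes to $H$ a matrix with mean
$$\frac k{k+1}\Big(\operatorname{Cov}_{\theta_0}(\phi)-\operatorname{Cov}_{\theta_0}(K_{\theta_0}\phi)\Big)\succeq\frac{1-\alpha^2}{1+1/k}\operatorname{Cov}_{\theta_0}(\phi).$$
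Chebyshev's inequality and continuity of the covariance yield
$$\frac Hn\succeq\frac{1-\alpha^2}{1+1/k}\,\mathcal I-o_P(1)I,\qquad\|g\|=O_P\big(\sqrt n+n\|\Delta\|\big).$$
Hence $\rho=O_P(n^{-1/2})$ and $a^2=o_P(\sqrt n)$. It follows that $\rho a\to0$, $\rho a^2\to0$ and $z\to z_{1-\delta/2}$ in probability. The interval is finite with probability tending to one, and the bound on $H$ proves (ii). $\square$

### A.8 Proof of Theorem 8

Put $\kappa=1/(4(n+1))\le1/8$, so that $s^2=\kappa^2d/100$. For $\mu\in\mathbb R^d$, define
$$E_\mu=\big\{x:\|x-\mu\|^2\le(1+\kappa/2)d,\ \ x_1-\mu_1\le s\big\}.$$
Let $p^\mu_\theta$ be the model with base measure
$$\nu_\mu(dx)=\Big(1+\mathbf 1_{E_\mu}(x)\,e^{s^2+s(x_1-\mu_1)}\Big)N(0,I)(dx).$$
The factor in parentheses is bounded by $1+e^{2s^2}$, so this model belongs to $\mathfrak F$. The law $p_\theta^\mu$ is proportional to the same factor times $N(\theta,I)$.

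**Step 1: distant queries look Gaussian.** Suppose that $\|\theta-\mu\|^2\ge\kappa d$. Apply Lemma 14, together with $\log(1+2t)\ge2t-2t^2$ and $1/(1+2t)\ge1-2t$. For $t=\kappa/5$, this gives
$$\log N(\theta,I)(E_\mu)\le-\frac{t\kappa d}2+(1+2\kappa)dt^2\le-\frac{\kappa^2d}{20}=-5s^2 .$$
The added mass is thus at most $e^{2s^2-5s^2}$, and
$$\operatorname{TV}\big(p_\theta^\mu,N(\theta,I)\big)\le e^{-3s^2}.\tag{8}$$

**Step 2: a shifted parameter generates almost the same data.** Let $\theta'=\mu-sv$. The density of $N(\theta',I)$ with respect to $N(\mu,I)$ is $e^{-s(x_1-\mu_1)-s^2/2}$. Hence
$$p_{\theta'}^\mu\propto N(\theta',I)+e^{s^2/2}\,\mathbf 1_{E_\mu}N(\mu,I).$$
By Lemma 14 and the Gaussian tail bound,
$$N(\mu,I)(E_\mu^c)\le e^{-\kappa^2d/32}+e^{-s^2/2}\le2e^{-s^2/2}\le\tfrac12 .$$
Both $p^\mu_{\theta'}$ and $N(\mu,I)$ are therefore within $2e^{-s^2/2}$ in total variation of $N(\mu,I)$ conditioned on $E_\mu$. So
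$$\operatorname{TV}\big(p_{\theta'}^\mu,N(\mu,I)\big)\le4e^{-s^2/2}\le\frac{0.01}n .\tag{9}$$

**Step 3: nearby queries are hard to find.** Draw $\mu\sim N(0,I)$, and run the procedure in the Gaussian model with true parameter $\mu$. The sampler does not depend on $\mu$. Given the data and the entire transcript, $\mu$ is therefore Gaussian with covariance $I/(n+1)$. For each query $\theta$, Lemma 14 with $t=1$ and $y=d/4$ gives
$$\mathbb P\big(\|\theta-\mu\|^2<\kappa d\big)\le e^{d/4}3^{-d/2}\le e^{-d/4}.\tag{10}$$

**Step 4: coupling.** Couple this run with a run in the model $p^\mu$ with true parameter $\theta'$. Use the same internal randomness, and couple the observations and each successive call maximally. By (8), (9) and (10), the two transcripts differ with probability at most
$$0.01+e^{s^2}\big(e^{-3s^2}+e^{-d/4}\big).$$
Also, $\|\mu\|\le1.5\sqrt d$ except with probability $e^{-d/8}$, and in that case both $\mu$ and $\theta'$ lie in $\Theta$. Since $s^2\ge2\log400$ and $d\ge6400s^2$, these exceptional probabilities sum to less than $0.02$.

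Apply the coverage guarantee to each run, conditionally on $\mu$. With probability at least $1-0.1-0.1-0.02>3/4$, we have $\mu\in\Theta$ and the interval of the Gaussian run contains both $\mu_1$ and $\mu_1-s$. Some fixed $\mu\in\Theta$ therefore satisfies the claim. $\square$

### A.9 Proof of Corollary 9

The lower bound is Theorem 8 with $s=\sqrt d/80$.

For the upper bound, take $r=\sqrt d$, $\Lambda=1$, $J=\lceil\log_24R\rceil$ and
$$\beta=d\log(1+R/\sqrt d)+\log(20J).$$
Then $\beta\ge d+2$ and $1/2<\omega\le1$. If $\|X\|\le3R$, then $G_X^2\le d+25R^2$, so a fixed $T=\operatorname{poly}(d,R)$ satisfies the condition of Theorem 3(ii). Since $\ell$ is $1$-strongly convex, $\operatorname{wid}_v(\mathcal L_\beta)\le2\sqrt{2\beta}$.

The event $\|X\|>3R$ has probability at most $d/(4R^2)$, so it contributes at most $\sqrt d/4$ to the expected length. The expected length is thus at most $22\sqrt{2\beta}+8+\sqrt d/4$. $\square$

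## Appendix B: Technical Results

**Lemma 10 (Adaptive Gradient Descent; see Orabona, 2019, Section 4.2).** *Let $\Theta$ be compact and convex with diameter at most $2R$. For arbitrary vectors $h_t$, the update in Algorithm 1 satisfies, for all $\theta\in\Theta$,*
$$\sum_{t\le T}\langle h_t,\theta_t-\theta\rangle\le2\sqrt2R\Big(\sum_{t\le T}\|h_t\|^2\Big)^{1/2}.$$

**Lemma 11 (Elliptical Potential; see Hazan et al., 2007).** *If $\|g_s\|\le G$ and $H_t=G^2I+\sum_{s\le t}g_sg_s^\top$, then*
$$\sum_{s\le t}\|g_s\|_{H_s^{-1}}^2\le\log\frac{\det H_t}{\det H_0}\le d\log(1+t/d).$$

**Lemma 12 (Matrix Chernoff Bound).** *Let $0\preceq Y_t\preceq I$ be adapted $d\times d$ matrices, with conditional means $\mathbb E_tY_t$ given the past. With probability at least $1-\delta$, for all $t$,*
$$\sum_{s\le t}\mathbb E_sY_s\preceq2\sum_{s\le t}Y_s+2\log(d/\delta)I .$$

*Proof.* Since $e^{-Y_t}\preceq I-Y_t/2$, we have $\log\mathbb E_te^{-Y_t}\preceq-\mathbb E_tY_t/2$. Tropp (2012, Corollary 3.3) shows that $\mathbb E\operatorname{tr}e^{U+V}\le\operatorname{tr}\exp(U+\log\mathbb Ee^V)$ for fixed symmetric $U$ and random symmetric $V$. Hence $\operatorname{tr}\exp\big(\sum_{s\le t}(\mathbb E_sY_s/2-Y_s)\big)$ is a supermartingale that starts at $d$. Ville's inequality completes the proof. $\square$

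**Lemma 13 (Berry–Esseen Bound; Shevtsova, 2010).** *Let $\xi_i$ be independent and centered, with total variance $\sigma_\star^2>0$. The distribution function of $\sum_i\xi_i/\sigma_\star$ differs from the standard normal one by at most $0.56\sum_i\mathbb E|\xi_i|^3/\sigma_\star^3$. If $|\xi_i|\le c$, this is at most $0.56\,c/\sigma_\star$.*

**Lemma 14 (Chi-Square Tails).** *If $Z\sim N(m,I_d)$ and $t>0$, then*
$$\mathbb P(\|Z\|^2\le y)\le e^{ty}(1+2t)^{-d/2}\exp\Big(-\frac{t\|m\|^2}{1+2t}\Big).$$
*If $m=0$ and $0<x\le1$, then $\mathbb P(\|Z\|^2\ge(1+x)d)\le e^{-dx^2/8}$.*

*Proof.* The first inequality is Markov's inequality applied to $e^{-t\|Z\|^2}$. For the second, the Chernoff bound is $\exp(-d(x-\log(1+x))/2)$, and $x-\log(1+x)\ge x^2/4$ on $[0,1]$. $\square$
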